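# Where do networks need their negative connections?

Claude

*Autonomous unpublished manuscript*

## Abstract

Which arrangements of excitatory and inhibitory connections let a network approximate every function? At what price? We answer both questions for every *circuit rule*: a signed graph of cell types, possibly sparse or cyclic, with any number of neurons per type and any Lipschitz, non-decreasing, non-affine activations. Every rule belongs to one of three classes, which can be read from its graph. Rules in the first class cannot classify one fixed checkerboard. Rules in the second are universal, but approximating Lipschitz functions within $\varepsilon$ costs $\exp(\Theta(1/\varepsilon))$ in neurons plus total synaptic weight. Rules in the third are universal at polynomial cost. In particular, a two-input rule with sigmoid neurons is universal exactly when it solves XOR. The simplest excitatory–inhibitory circuit belongs to the second class. It must cancel exponentially large currents, and with ReLU neurons it needs exponentially many cells whatever the weights. Allowing any one connection between its cell types makes the cost polynomial.

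## 1 Introduction

Which wiring plans allow a brain to compute everything? Development largely settles which cell types connect to which, and with what polarity. Learning then adjusts the strengths. A function excluded by the wiring plan stays out of reach however many neurons are added.

Wang et al. [1] proved that networks without negative weights are monotone, so they cannot solve XOR and are not universal approximators. They proposed, as the next problem, to pass from the existence of negative connections to their configuration, and to relate a circuit rule to what it can represent. Later work has treated particular configurations. To our knowledge, no criterion for general ones was known.

In this paper we determine, for every circuit rule, whether it is universal and whether its cost is polynomial (Theorem 3.1). Universality has only three obstructions: no cell type hears from all inputs, a first derivative has a forced sign, or a second derivative has a forced sign (Section 3). Cost is governed by a separate geometric condition, and no rule lies between polynomial and exponential cost (Section 4). For the simplest excitatory–inhibitory (E/I) circuit, this shows that tight E/I balance is forced by accuracy alone. Section 5 treats other activations.

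## 2 Related works

### 2.1 Networks with particular sign constraints

Non-negative networks with sigmoid or threshold units approximate all continuous monotone functions [2, 3]. Sartor et al. [4] obtain this for non-positive weights and ReLU. Convex activations with non-negative hidden weights force convexity [5]. Bakaev et al. [6] show that non-negative ReLU networks also have order-preserving gradients, and so cannot approximate $\max(x_1,x_2)$. The necessity of our conditions extends these observations. Their sufficiency and the cost dichotomy are the main new results.

### 2.2 Dale's law and frozen polarities

Specific circuits with inhibitory interneurons can emulate unconstrained layers [7, 8]. Giusti and Itskov [9] compare the combinatorial codes of one-layer and two-layer networks under Dale's law. Wang et al. [10] study learning with frozen polarities, including the chance that a random pattern represents XOR.

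### 2.3 Approximation theory

Leshno et al. [11] characterize universal activations when signs are free. Lin and Pinkus [12] treat spans of ridge functions with restricted directions, and Pinkus [13] treats subspaces invariant under translations and dilations. With fixed signs, subspaces become cones, in which subtraction is unavailable.

We borrow the smoothing of activations from [11], and the extraction of sinusoids by convolution from [14]. Our lower bound is related to the instability of limited-angle tomography [15]. It uses the classical cutoff functions of Ehrenpreis and Hörmander, built by repeated convolution.

## 3 Every circuit rule belongs to one of three classes

Throughout, $n\ge2$, $\Omega=[-1,1]^n$, and $\|\cdot\|$ is the supremum norm on $\Omega$. Signs are identified with $\pm1$. Positive constants $c,C$ depend only on the rule, including $n$ and the activations.

### 3.1 Circuit rules

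**Definition 3.1 (Circuit rule).** A circuit rule $\Gamma$ is a finite directed graph with signed edges. Its nodes are the inputs $1,\dots,n$, the *cell types*, and an output $o$. No edge enters an input or leaves $o$, and every type has a walk to $o$. Loops, cycles and parallel edges of opposite sign are allowed. Each type $v$ has an activation $\phi_v:\mathbb R\to\mathbb R$ that is Lipschitz, non-decreasing and not affine.

**Definition 3.2 ($\Gamma$-network and cost).** A $\Gamma$-network is a finite feedforward network with inputs $x_1,\dots,x_n$, hidden units labelled by types, and one output unit labelled $o$. A unit $\nu$ has pre-activation
$$z_\nu=b_\nu+\sum_\mu w_{\nu\mu}y_\mu .$$
Here $y_\mu=x_i$ for input $i$, and $y_\mu=\phi_v(z_\mu)$ for a unit of type $v$. The network computes $F=z_o$. A non-zero weight from label $u$ to label $v$ must have the sign of an edge $u\to v$. Biases are free.

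The *cost* of a network is its number of hidden units plus $\sum|w_{\nu\mu}|$. Let $\mathrm{Cost}(f,\varepsilon)$ be the infimum of the costs of $\Gamma$-networks with $\|F-f\|\le\varepsilon$. Let $\mathrm{Cost}(\varepsilon)$ be its supremum over all $f$ that are 1-Lipschitz for the $\ell^1$ norm. The rule is *universal* if its networks are dense in the continuous functions on every compact set.

**Remark (Scope).** Two opposite edges leave a weight unconstrained, and a cycle permits unlimited depth. Dale's law says that all edges leaving a type have the same sign. Any fixed network with frozen polarities also defines a rule, with one type per neuron. Since inputs can be rescaled, density on $\Omega$ implies universality.

### 3.2 The classification

**Definition 3.3 (Sign sets).** The sign of a walk is the product of its edge signs. Let $S(u,v)$ be the set of signs of walks of positive length from $u$ to $v$. A type $v$ is *integrating* if $S(i,v)\ne\emptyset$ for every input $i$.

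Let $K(v)$ be $\{+\}$ if $\phi_v$ is convex, $\{-\}$ if it is concave, and $\{+,-\}$ otherwise. Multiplying sets elementwise, put
$$Q_{ii}=\bigcup_{v:\,S(i,v)\neq\emptyset}S(v,o)K(v),\qquad Q_{ij}=\bigcup_v S(v,o)K(v)S(i,v)S(j,v)\quad(i\ne j).$$
Condition **(U)** has three parts:

- **(U0)** Some type is integrating.
- **(U1)** $S(i,o)=\{+,-\}$ for all $i$.
- **(U2)** $Q_{ij}=\{+,-\}$ for all $i,j$.

**Definition 3.4 (Covered sign vectors).** Input $i$ is *direct* for an integrating type $v$ if every walk from $i$ to $v$ is a single edge. The type $v$ *covers* $\sigma\in\{\pm1\}^n$ if, for some sign $\tau$, we have $\tau\sigma_i\in S(i,v)$ for all its direct inputs $i$. We call $\sigma$ *covered* if some integrating type covers it.

**Theorem 3.1 (Classification of circuit rules).** *For every circuit rule and all sufficiently small $\varepsilon>0$:*

**I.** *If (U) fails, no $\Gamma$-network satisfies $(-1)^{x_1+\dots+x_n}F(x)>0$ on all of $\{-1,0,1\}^n$. The rule is not universal, and $\mathrm{Cost}(\varepsilon)=\infty$.*

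**II.** *If (U) holds and some $\sigma$ is uncovered, the rule is universal and*
$$e^{c/\varepsilon}\le \mathrm{Cost}(|\sigma\cdot x|,\varepsilon)\le\mathrm{Cost}(\varepsilon)\le e^{C/\varepsilon}.$$

**III.** *If (U) holds and every $\sigma$ is covered, the rule is universal and $\mathrm{Cost}(\varepsilon)\le\varepsilon^{-C}$.*

The proof occupies Sections 3.3–4.2. We use three classical facts [16].

- *Jackson's theorem.* An $L$-Lipschitz function on a torus is within $CL/k$ of a trigonometric polynomial of degree at most $k$ in each variable. This polynomial is its convolution with a product of even probability kernels.
- *Bernstein's inequality.* A bounded function on $\mathbb R$ with Fourier transform supported in $[-\eta,\eta]$ satisfies $\sup|g'|\le\eta\sup|g|$.
- *Bernstein's theorem.* On $[-1,1]$, the function $|t|$ has distance at least $c/k$ from the polynomials of degree at most $k$, for $k\ge1$.

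### 3.3 Rules that fail (U) are not universal

*Proof of part I.* Suppose first that the activations are smooth. Let $p_\nu$ be the derivative of $F$ with respect to the output of the hidden unit $\nu$. We have
$$\partial_i\partial_jy_\nu=\phi'(z_\nu)\,\partial_i\partial_jz_\nu+\phi''(z_\nu)\,\partial_iz_\nu\,\partial_jz_\nu ,$$
where $\phi$ is the activation of $\nu$. Unrolling this recursion gives
$$\partial_i\partial_jF=\sum_\nu p_\nu\,\phi''(z_\nu)\,\partial_iz_\nu\,\partial_jz_\nu .$$
Let $\nu$ have type $v$. When non-zero, $\partial_iF$, $p_\nu$, $\partial_iz_\nu$ and $\phi''(z_\nu)$ have signs in $S(i,o)$, $S(v,o)$, $S(i,v)$ and $K(v)$, respectively.

So if (U1) or (U2) fails, there are a sign $s$ and a multi-index $\alpha$ of order one or two such that $s\,\partial^\alpha F\ge0$ for every network. If (U0) fails, $F$ is a sum of functions that each miss a variable, and $\partial_1\cdots\partial_nF=0$.

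By integration, the same relations hold for forward differences with unit step. In that form they pass to all allowed activations, because mollification preserves monotonicity, convexity and concavity and converges uniformly.

Now suppose $F$ has the checkerboard signs. Whenever the difference of order $\alpha$ based at $x$ stays inside the grid, it has the strict sign $(-1)^{|\alpha|+\sum x_i}$. It is therefore non-zero for $\alpha=(1,\dots,1)$. For $|\alpha|\le2$ it takes both signs, since the base point can be moved by one step. Each case is a contradiction. Finally, the target $\pi^{-1}\cos(\pi\sum x_i)$ shows that $\mathrm{Cost}(\varepsilon)=\infty$ for $\varepsilon<1/\pi$. ∎

### 3.4 Rules that satisfy (U) are universal

The difficulty is that a type may reach the output with only one sign. We show that, modulo quadratic polynomials, one sign is as good as two.

For $M\ge1$, write $\mathrm{poly}(M)$ for a quantity at most $(2M)^C$. A *$v$-signal* is the pre-activation of a unit labelled $v$. Its cost is that of the subnetwork computing it.

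**Definition 3.5 (Cheap functions).** A function $g$ is *$M$-cheap at $v$* if, for every $\delta\in(0,1)$, some $v$-signal of cost $\mathrm{poly}(M/\delta)$ is within $\delta$ of $g$ on $\Omega$. When no node is named, $v=o$.

The exponent may grow from one statement to the next. Our constructions are nested a bounded number of times, so it still depends only on $\Gamma$. We use two immediate facts without comment.

- A non-negative combination of $\mathrm{poly}(M)$ functions that are $M$-cheap at $v$, with coefficients $\mathrm{poly}(M)$ and any added constant, is $M$-cheap at $v$. Place the subnetworks side by side.
- If for every $\delta$ the function $g$ is within $O(\delta)$ of an $(M/\delta)$-cheap function, then $g$ is $M$-cheap.

**Definition 3.6 (Mixture).** A *$\phi$-mixture* is a function
$$h(t)=a+\int\phi(t_0+wt-b)\,k(b)\,db,\qquad a,t_0\in\mathbb R,\quad w\ge0,\quad k\ge0 .$$
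Its *weight* is $w+\int(1+|b|)k(b)\,db$.

The next two lemmas are proved in the Appendix.

**Lemma 3.1 (What one sign can produce).** *Let $v$ be a type, $B\ge1$ and $\delta\in(0,1)$. There are $\phi_v$-mixtures of weight $\mathrm{poly}(B/\delta)$ with the following properties on $[-B,B]$.*

*(a) One is within $\delta$ of $t$.*

*(b) For each $\kappa\in K(v)$, one is within $\delta$ of $\kappa t^2+At$, where $|A|\le\mathrm{poly}(B/\delta)$.*

*(c) There is a family $h_\theta=m+r_\theta$, $\theta\in\mathbb R$, with*
$$r_{\theta+\pi}=-r_\theta,\qquad |r_\theta(t)-\cos(t+\theta)|\le\delta .$$
*The function $m$ is independent of $\theta$ and is within $\delta$ of a polynomial of degree at most two with coefficients $\mathrm{poly}(B/\delta)$. Also, $|m^{(j)}|\le\mathrm{poly}(B/\delta)B^{-j}$ uniformly in $j\ge0$.*

**Lemma 3.2 (Transmission).** *If $s\in S(i,v)$, then $sx_i$ is 1-cheap at $v$. Moreover, let $g$ be $M$-cheap at a type $u$, with $\|g\|\le\mathrm{poly}(M)$. If $h$ is a $\phi_u$-mixture of weight $\mathrm{poly}(M)$ and $s\in S(u,v)$, then $s\,h(g)$ is $M$-cheap at $v$.*

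**Lemma 3.3 (Consequences of (U)).** *Assume (U).*

*(a) Every $M$-Lipschitz function of one coordinate is $M$-cheap.*

*(b) Every polynomial of degree at most $k$ with coefficients bounded by $M$ is $2^kM$-cheap.*

*(c) If $\|\partial^\alpha H\|\le2^{|\alpha|}M$ for all $\alpha$, then $H$ is $M$-cheap.*

*Proof.* Call $w$ *admissible for $v$* if each non-zero $w_i$ has its sign in $S(i,v)$. By Lemma 3.2, $w\cdot x$ is then $(1+|w|_1)$-cheap at $v$.

*Quadratics.* By (U1), all $\pm x_i$ are 1-cheap. Let $w$ be admissible for $v$ with $|w|_1\le2$. Apply Lemmas 3.1(b) and 3.2, and cancel the linear term. This shows that $s\kappa(w\cdot x)^2$ is 1-cheap for all $s\in S(v,o)$ and $\kappa\in K(v)$.

Taking $w$ to be a signed coordinate vector, (U2) gives both $\pm x_i^2$. Taking $w=s_ie_i+s_je_j$ and cancelling the squares gives $s\kappa s_is_j\,x_ix_j$, hence both $\pm x_ix_j$. So (b) holds for $k\le2$.

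*Ridge functions.* Let $w$ be admissible for a type $v$, with $|w|_1\le\lambda$ and $\lambda\ge1$. Fix $s\in S(v,o)$. Apply Lemmas 3.1(c) and 3.2, and cancel the quadratic. Then $s\cos(w\cdot x+\theta)$ is $\lambda$-cheap for every $\theta$. The phase absorbs $s$.

Jackson's theorem, applied to a periodic extension, now shows that $g(w\cdot x)$ is $M$-cheap whenever $g$ is $M$-Lipschitz on $[-1,1]$ and $w$ is admissible with $|w|_1\le1$. By (U0), the admissible vectors of some type include a whole closed orthant. This proves (a).

*Polynomials.* Let that orthant have signs $s_1,\dots,s_n$. Up to sign, a monomial of degree $d\ge1$ is a product $y_1\cdots y_d$ of terms of the form $s_ix_i$. Polarization gives
$$y_1\cdots y_d=\frac{d^d}{d!}\sum_{I\subseteq[d]}(-1)^{d-|I|}\Big(\frac1d\sum_{l\in I}y_l\Big)^d .$$
This is a sum of $2^d$ ridge functions of the kind just treated, each with Lipschitz constant at most $de^d$. There are at most $(k+1)^n$ monomials, so (b) follows.

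For (c), the Taylor polynomial of degree $k$ at $0$ has coefficients $O(M)$ and error at most $M(2n)^{k+1}/(k+1)!$. Apply (b) with $k=O(\log(2M/\delta))$. ∎

*Proof of universality and of the upper bound in II.* Let $f$ be 1-Lipschitz, with $f(0)=0$. Apply Jackson's theorem to $f(\cos t_1,\dots,\cos t_n)$ with $k=O(1/\varepsilon)$. It approximates $f$ within $\varepsilon/2$ by a combination, with bounded coefficients, of products of Chebyshev polynomials of degree at most $k$. This polynomial has degree at most $nk$ and monomial coefficients at most $C^k$. Lemma 3.3(b) gives cost $e^{C/\varepsilon}$. Lipschitz functions are dense, so the rule is universal. ∎

**Corollary 3.1.1 (One task decides universality).** *A rule is universal if and only if it classifies the checkerboard on $\{-1,0,1\}^n$. If no activation is convex or concave, as with sigmoids, it is universal if and only if it classifies parity on $\{0,1\}^n$.*

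*Proof.* Only the second statement is left. In that case (U0) implies (U2). If (U0) or (U1) fails, the difference argument of Section 3.3 already works on $\{0,1\}^n$. ∎

For two inputs and sigmoid neurons, the XOR test of [1] is therefore complete.

## 4 The geometry of cost

A plane wave $\cos(\omega\cdot x+\theta)$ has its frequency $\omega$ in some orthant. Direct inputs restrict the orthants in which a neuron can oscillate. An input that first passes through another nonlinear neuron imposes no such restriction, whatever the signs along the way. Definition 3.4 records this distinction.

### 4.1 Covered orthants are cheap

**Lemma 4.1 (Covered waves).** *Assume (U), and let $\sigma$ be covered. If $\sigma_i\omega_i\ge0$ for all $i$ and $|\omega|_1\le\lambda$, where $\lambda\ge1$, then $\cos(\omega\cdot x+\theta)$ is $\lambda$-cheap.*

*Proof.* Let $v$ cover $\sigma$. Let $R$ be its set of non-direct inputs, and put $k=|R|$. Replacing $(\omega,\theta)$ by $(-\omega,-\theta)$ if necessary, $\ell=\sum_{i\notin R}\omega_ix_i$ is a $v$-signal of cost at most $\lambda$. By the addition formulas it suffices to treat
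$$T=\cos(\ell+\theta_0)\prod_{i\in R}\cos(\omega_ix_i+\theta_i).$$

Fix $\delta\in(0,1)$. Each $i\in R$ reaches $v$ through some type $u$. Send $\pm|\omega_i|x_i$ to $u$, with an available sign, and apply Lemma 3.1(c) there with $B=\lambda$. Choosing the phase suitably and using Lemma 3.2, we obtain functions $m_i,r_i$ of $x_i$ alone such that:

- both $m_i+r_i$ and $m_i-r_i$ are $(\lambda/\delta)$-cheap at $v$;
- $\|r_i-\cos(\omega_ix_i+\theta_i)\|\le\delta$;
- $m_i$, all its derivatives, and the Lipschitz constant of $r_i$ are bounded by some $M=\mathrm{poly}(\lambda/\delta)\ge1$.

Put $\gamma=\delta/M$. For $a\in\{\pm1\}^R$ define
$$z=\ell+\gamma\sum_{i\in R}m_i,\qquad z_a=z+\gamma\sum_{i\in R}a_ir_i .$$
Each $z_a$ is $(\lambda/\delta)$-cheap at $v$ and bounded by $\lambda+3n$. Expanding in complex exponentials gives
$$(2\gamma)^{-k}\sum_a\Big(\prod_{i\in R}a_i\Big)\cos\Big(z_a+\theta_0-\frac{k\pi}2\Big)=\cos(z+\theta_0)\prod_{i\in R}\frac{\sin(\gamma r_i)}{\gamma}=T+O(\delta).$$

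Fix $s\in S(v,o)$, and write each summand on the left as $s\cos(z_a+\vartheta_a)$. Apply Lemma 3.1(c) at $v$, with $B=\lambda+3n$ and accuracy $\delta\gamma^k$. Let $q$ be the resulting quadratic and $q_2$ its coefficient of $t^2$. The function
$$(2\gamma)^{-k}\sum_as\,h_{\vartheta_a}(z_a)=T+s(2\gamma)^{-k}\sum_aq(z_a)+O(\delta)$$
is $(\lambda/\delta)$-cheap by Lemma 3.2.

The same $q$ occurs for every $a$, so the mixed terms cancel:
$$2^{-k}\sum_aq(z_a)=q(z)+q_2\gamma^2\sum_{i\in R}r_i^2 .$$
All derivatives of $z$ are bounded by $\lambda+n$. By the Leibniz rule, Lemma 3.3(c) applies to $\pm q(z)$. Lemma 3.3(a) applies to $\pm r_i^2$. The unwanted sum can thus be cancelled at cost $\mathrm{poly}(\lambda/\delta)$. ∎

*Proof of part III.* Let $f$ be 1-Lipschitz with $f(0)=0$, and extend it periodically by reflection. By Jackson's theorem, it is within $\varepsilon/2$ of a sum of $O(\varepsilon^{-n})$ plane waves with bounded amplitudes and frequencies $O(1/\varepsilon)$. Lemma 4.1 applies to each of them. ∎

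### 4.2 Uncovered orthants are expensive

Put $\xi=x_1+\dots+x_n$ and $\Omega'=[-\frac12,\frac12]^n$. Call a locally bounded Borel function *flat* if it is invariant under translations along some vector $d$ with $d_i\ge0$ and $\sum d_i=1$. The following lemma is proved in the Appendix.

**Lemma 4.2 (A measure that barely sees flat functions).** *There is $c_0>0$, depending only on $n$, with the following property. For every $k\ge1$ there is a signed measure $\Lambda$ on $\{|x|_1\le\frac1{10}\}$, of total variation at most one, that annihilates affine functions and satisfies $\Lambda(|\xi|)\ge c_0/k$. For every flat $G$,*
$$|\Lambda(G)|,\ |\Lambda(\xi G)|\le2^{-k}\sup_{\Omega'}|G| .$$

*Proof of the lower bound in II.* Reflecting inputs, and reversing the signs of their edges, we may assume $\sigma=(1,\dots,1)$.

An integrating type $v$ does not cover $\sigma$. It therefore has direct inputs $i,j$ with $S(i,v)=\{+\}$ and $S(j,v)=\{-\}$. Each of its units has pre-activation
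$$w_ix_i+w_jx_j+g,\qquad w_i\ge0\ge w_j,$$
where $g$ does not depend on $x_i$ or $x_j$. The output of such a unit is flat.

Define the mixed difference
$$\Delta G(x)=\sum_{I\subseteq[n]}(-1)^{|I|}G\Big(x+\tfrac12\sum_{i\in I}e_i\Big).$$
It preserves flatness and annihilates every function that misses a variable. Hence $\Delta F=\sum_\nu a_\nu\Delta y_\nu$, where $\nu$ runs over the units of integrating types and $a_\nu$ is the output weight of $\nu$.

On $\{|\xi|\le\frac12\}$, the function $\Delta|\xi|$ equals $|\xi|$ plus an affine function. Suppose $\|F-|\xi|\|\le\varepsilon$, and take $k=\lfloor c_0/(2^{n+1}\varepsilon)\rfloor$. Then
$$\Lambda(\Delta F)\ge c_0/k-2^n\varepsilon\ge2^n\varepsilon. \tag{1}$$
Lemma 4.2 now gives
$$\sum_\nu|a_\nu|\sup_{\Omega'}|\Delta y_\nu|\ge2^{k+n}\varepsilon. \tag{2}$$
For a direct input $i$ we have $|\Delta y_\nu|\le C|w_{\nu i}|$. So the left side of (2) is at most $C$ times the square of the cost. This completes the proof of Theorem 3.1. ∎

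Could a few neurons with enormous weights suffice? For an important group of rules they cannot.

**Theorem 4.1 (Exponentially many neurons).** *Let $\sigma$ be uncovered. Suppose that every integrating type uses ReLU and has all inputs direct. For small $\varepsilon$, every $\Gamma$-network within $\varepsilon$ of $|\sigma\cdot x|$ has at least $e^{c/\varepsilon}$ hidden units, regardless of its weights.*

The proof is in the Appendix. The theorem covers every class II ReLU rule with one hidden layer, and every class II ReLU rule with two inputs. For example, a shallow ReLU network with non-negative input weights and arbitrary output weights needs $\exp(\Theta(1/\varepsilon))$ units to approximate $|x_1-x_2|$. Two unconstrained units compute that function exactly.

The two boundaries between the classes also differ in how hard they are to recognize.

**Corollary 3.1.2 (Recognizing the classes).** *Given the graph and the sets $K(v)$, with $n$ part of the input, universality is decidable in polynomial time. Membership in class II is NP-complete.*

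### 4.3 Implication in neuroscience

Consider the rule $\Gamma_{EI}$, with two types $E$ and $I$ that share an activation. Every input excites both types. Type $E$ excites the output and type $I$ inhibits it. Write $F=F_E-F_I+b$, where $F_E$ and $F_I$ are the total excitatory and inhibitory drives.

**Corollary 3.1.3 (Accuracy forces balance).** *The rule $\Gamma_{EI}$ is in class II. If $\sigma$ has both signs and $\|F-|\sigma\cdot x|\|\le\varepsilon$, with $\varepsilon$ small, then each of $F_E$ and $F_I$ varies by at least $e^{c/\varepsilon}$ over $\Omega$. Adding any one of the edges $E\to E$, $E\to I$, $I\to E$, $I\to I$ gives a rule in class III.*

Thus two exponentially large drives must cancel to leave a bounded response. Balance is usually derived from network dynamics [17]. Here it is required for representation. The corollary also gives local connections a precise role: even an excitatory one removes the exponential cost.

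## 5 Extension to other activations

**Non-monotone activations.** Theorem 3.1 also holds for non-monotone Lipschitz activations such as GELU. One counts a walk as having both signs whenever such a type is an interior node of it. The sign bookkeeping of Section 3.3 is then correct, and Lemma 3.1(a) supplies both $t$ and $-t$. Monotonicity is used nowhere else in the proof.

**Arbitrary continuous activations.** Without the Lipschitz assumption, higher derivatives can obstruct universality. Take three inputs and eight types, one for each input sign vector $\sigma$, with output sign $\sigma_1\sigma_2\sigma_3$. With ReLU this rule is in class III. With $\mathrm{ReLU}^2$ or $e^t$, every network satisfies $\partial_1\partial_2\partial_3F\ge0$.

Even then, no other kind of obstruction occurs. The next theorem is an analogue for cones of the results on subspaces in [13].

**Theorem 5.1 (Every obstruction is a derivative).** *Let $\mathcal C$ be a convex cone of continuous functions on $\mathbb R^n$, invariant under translations and positive rescalings of individual coordinates. Either $\mathcal C$ is dense on every compact set, or there are a sign $s$ and a multi-index $\alpha$ such that $s\,\partial^\alpha f\ge0$, as a distribution, for all $f\in\mathcal C$.*

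*Proof.* If density fails, the Hahn–Banach theorem gives a non-zero compactly supported signed measure $\mu$ with $\mu(f)\ge0$ on $\mathcal C$. Some moment of $\mu$ is non-zero. Choose rationally independent $p_1,\dots,p_n\ge1$. Among the $\alpha$ with $\mu(x^\alpha)\neq0$, exactly one minimizes $p\cdot\alpha$.

Let $g$ be a mollification of $f\in\mathcal C$. By invariance and Taylor's formula, for every $b$ and as $t\downarrow0$,
$$0\le\int g(b_1+t^{p_1}x_1,\dots,b_n+t^{p_n}x_n)\,d\mu=t^{p\cdot\alpha}\Big(\frac{\mu(x^\alpha)}{\alpha!}\,\partial^\alpha g(b)+o(1)\Big).$$
Take $s=\operatorname{sign}\mu(x^\alpha)$ and let the mollifier shrink. ∎

The networks of a rule form such a cone for any continuous activations, and also with max-pooling of hidden units. So in this generality a rule is universal exactly when it classifies checkerboards of every finite size.

## 6 Conclusion and Discussion

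We classified circuit rules by whether they are universal and at what cost. Universality depends on the signs of walks and the curvature of activations. Polynomial cost depends, in addition, on whether the integrating types cover every orthant. Inhibition can therefore be placed well enough to represent everything, yet badly enough to make a simple comparison of inputs exponentially expensive.

Several questions remain. The exponent in class III depends on the rule and the dimension, and we have not optimized it. We do not know whether Theorem 4.1 holds for all class II ReLU rules. For class I we identify an obstruction but do not describe the full representation space. Finally, our results concern representation, and it would be valuable to know whether the same three classes govern the speed of learning with frozen polarities.

## A Appendix - Proofs

### Proof of Lemma 3.1

Write $\phi=\phi_v$.

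**(a), (b).** Let $\Phi$ be a mollification of $\phi$ by a compactly supported kernel. Its derivatives of positive order are bounded. For a narrow enough kernel, $\Phi'$ is somewhere positive and $\Phi''$ takes every sign in $K(v)$. At suitable points $t_0$,
$$\frac{\Phi(t_0+\eta t)-\Phi(t_0)}{\eta\,\Phi'(t_0)}=t+O(\eta B^2),\qquad \frac{\Phi(t_0+\eta t)-\Phi(t_0)}{\eta^2|\Phi''(t_0)|/2}=At+\kappa t^2+O(\eta B^3),$$
with $A=O(1/\eta)$. Both expressions are mixtures. Take $\eta=c\delta/B^3$.

**(c).** Fix a Schwartz function $\psi\ge0$ with $\psi(0)>0$ and Fourier transform supported in $[-1,1]$. Put $\psi_\eta(b)=\eta\psi(\eta b)$ and
$$A_\omega(t)=\int\phi(u)e^{-\mathrm i\omega u}\psi_\eta(t-u)\,du=e^{-\mathrm i\omega t}\int\phi(t-b)\psi_\eta(b)e^{\mathrm i\omega b}\,db .$$

*Finding a frequency.* Since $\phi$ is Lipschitz and not affine, it is not a polynomial. Since it is also real, the support of its distributional Fourier transform contains a positive point. So there is a smooth $\chi$, supported in a compact interval $J\subset(0,\infty)$, with $\int\phi\hat\chi\ne0$, where $\hat\chi(u)=\int\chi(\omega)e^{-\mathrm i\omega u}d\omega$. By dominated convergence, as $\eta\to0$,
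$$\int\chi(\omega)A_\omega(0)\,d\omega=\eta\Big(\psi(0)\int\phi\hat\chi+o(1)\Big).$$
For every small $\eta$ we can therefore choose $\omega\in J$ with $|A_\omega(0)|\ge c\eta$.

*The amplitude varies slowly.* As $\omega>\eta$, we have $\int\psi_\eta(b)e^{\mathrm i\omega b}db=0$. We may thus replace $\phi(t-b)$ by $\phi(t-b)-\phi(t)$ in the formula for $A_\omega$, which shows that $A_\omega$ is bounded. Its Fourier transform is supported in $[-\eta,\eta]$.

Choose $t_0$ with $D:=|A_\omega(t_0)|\ge\frac12\sup|A_\omega|$. Then $D\ge c\eta$, and Bernstein's inequality gives
$$|A_\omega(t_0+t)-A_\omega(t_0)|\le2\eta|t|D. \tag{3}$$

*The mixtures.* Given $\theta$, choose $\theta'$ with $e^{\mathrm i(\theta'+\omega t_0)}A_\omega(t_0)=De^{\mathrm i\theta}$. Define
$$m(t)=\frac{(\phi*\psi_\eta)(t_0+t/\omega)-(\phi*\psi_\eta)(t_0)}D,\qquad r_\theta(t)=\frac{\operatorname{Re}\big(e^{\mathrm i(\theta'+\omega t_0+t)}A_\omega(t_0+t/\omega)\big)}D .$$
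Then $m+r_\theta$ is a mixture with $w=1/\omega$ and kernel
$$D^{-1}\psi_\eta(b)\big(1+\cos(\omega b+\theta')\big)\ge0 .$$
Its weight is $O(\eta^{-2})$. Clearly $r_{\theta+\pi}=-r_\theta$, and (3) gives $r_\theta(t)=\cos(t+\theta)+O(\eta B)$.

Finally, $m'$ is bounded by $C/\eta$ and has Fourier transform supported in $[-\eta/\omega,\eta/\omega]$. Bernstein's inequality gives
$$|m^{(j)}|\le C\eta^{-1}(\eta/\omega)^{j-1}\qquad(j\ge1).$$
In particular, $m$ is within $O(\eta B^3)$ of its quadratic Taylor polynomial at $0$. Since $m(0)=0$, all claims follow with $\eta=c\delta/B^3$. ∎

### Proof of Lemma 3.2

First consider a single edge $u\to v$ of sign $s$. We have
$$h(t)-h(0)=\int\big[\phi_u(t_0+wt-b)-\phi_u(t_0-b)\big]k(b)\,db .$$
For $|t|\le\|g\|$, the bracket is bounded by $\mathrm{poly}(M)$ and is $C$-Lipschitz in $b$. The mass of $k$ outside $[-X,X]$ is at most $\mathrm{poly}(M)/X$.

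Truncate at $X=\mathrm{poly}(M/\delta)$, and divide the remaining range into $\mathrm{poly}(M/\delta)$ equal intervals. Replacing $k$ by point masses approximates $h$ within $\delta/2$ by
$$a+\sum_ja_j\phi_u(wt+b_j),\qquad a_j\ge0,\quad\sum_ja_j\le\mathrm{poly}(M).$$
This function is $\mathrm{poly}(M)$-Lipschitz. Substitute a $u$-signal $z$ within $\delta/\mathrm{poly}(M)$ of $g$. Each $wz+b_j$ is a $u$-signal, and the weights $sa_j$ are allowed. This proves the one-edge case.

By Lemma 3.1(a), it follows that $sg$ itself is $M$-cheap at $v$. For each sign in each set $S(u,v)$, fix a walk realizing it. Apply $h-h(0)$ along its first edge, relay the result along the remaining edges, and restore the constant at the end. The same relaying argument proves the claim about $sx_i$. ∎

### Proof of Lemma 4.2

Let $H=\{y:\sum y_i=0\}$ and $\bar d=(\frac1n,\dots,\frac1n)$. Fix a smooth probability density on $H$ supported in $\{|y|_1\le\frac1{20}\}$. Let $\chi_k$ be the density of the average of $k$ independent samples from it.

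This density is supported in the same ball and is a convolution of $k$ rescaled copies of the original. Putting one derivative on each copy gives
$$\|\partial_e^k\chi_k\|_{L^1}\le(C_0k)^k\qquad(e\in H,\ |e|_2\le1).$$

Define $TG(t)=\int_HG(t\bar d+y)\chi_k(y)\,dy$. Suppose $G$ is flat along $d$, and put $e=d-\bar d\in H$. Then $G(t\bar d+y)=G(y-te)$, so derivatives in $t$ can be transferred to $\chi_k$. Hence
$$|(TG)^{(k)}(t)|\le(C_0k)^k\sup_{\Omega'}|G|\qquad(|t|\le\tfrac1{20}).$$
Take $r=\min\{\frac1{20},\frac1{6C_0}\}$. Since $k^k/k!\le3^k$, Taylor's formula places $TG$ within $2^{-k}\sup_{\Omega'}|G|$ of a polynomial of degree less than $k$ on $[-r,r]$. The same bound holds for $T(\xi G)=t\,TG$, with degree at most $k$.

By Bernstein's theorem and duality, there is a signed measure $\beta$ of total variation one on $[-r,r]$ that annihilates polynomials of degree at most $k$ and has $\beta(|t|)\ge c_0/k$. Put $\Lambda(G)=\beta(TG)$. Since $T$ maps affine functions to affine functions and $|\xi|$ to $|t|$, all claims follow. ∎

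### Proof of Theorem 4.1

Keep the notation of Section 4.2, including $\sigma=(1,\dots,1)$ and the choice of $k$. We can write
$$\Delta F=\text{affine}+\sum_{j=1}^Nc_jG_j,\qquad G_j=|w_j\cdot x-t_j|,$$
where $N$ is at most $2^n$ times the number of hidden units. Each $w_j$ is non-zero, and neither $w_j$ nor $-w_j$ has all entries positive. Inequality (1) implies $N\ge1$. Also, $|\Delta F|\le C$ on $\Omega'$.

We construct a measure on $\Omega'$, of total variation at most $CN^32^{-k}$, that annihilates affine functions and agrees with $\Lambda$ on every $G_j$. Then (1) gives
$$2^n\varepsilon\le CN^32^{-k},$$
which proves the theorem without any bound on the $c_j$.

*Splitting by direction.* Put
$$\pi_l(w)=\frac{(2|w_l|-|w|_\infty)_+}{\sum_i(2|w_i|-|w|_\infty)_+}.$$
These functions sum to one. It suffices to construct, for each $l$, a measure of the required size that annihilates affine functions and takes the value $\pi_l(w_j)\Lambda(G_j)$ on $G_j$.

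Take $l=n$ and write $x=(x',x_n)$. Our measure will lie on a segment parallel to $e_n$, so it will vanish, as required, on the $G_j$ that do not depend on $x_n$. Normalize the others as
$$G_j=|x_n+u_j\cdot x'-t_j|,\qquad u_j\in U:=\{u\in\mathbb R^{n-1}:\min_iu_i\le0\}.$$

*The prescribed values vary slowly.* Put $h(u,t)=\Lambda(|x_n+u\cdot x'-t|)$. For $u\in U$, the function $G=\operatorname{sign}(x_n+u\cdot x'-t)$ is flat along some $d$. The derivatives of the integrand in $t$ and $u_i$ are $-G$ and
$$x_iG=(x_i-d_i\xi)G+d_i\,\xi G ,$$
whose first term is also flat. By Lemma 4.2, $\Lambda$ is $O(2^{-k})$ on each derivative.

Any two points of $U$ are joined within $U$, through their coordinatewise minimum, by an axis-parallel path whose length is their $\ell^1$ distance. Integrating along such paths shows that $h$ is $C2^{-k}$-Lipschitz on $U\times\mathbb R$.

If $|u|_\infty\le2$ and $|t|\ge\frac15$, the integrand is affine on the support of $\Lambda$, so $h(u,t)=0$. The function $\pi_n(u,1)$ is Lipschitz and vanishes for $|u|_\infty\ge2$. Therefore
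$$W(u,t)=\pi_n(u,1)\,h(u,t)$$
is bounded by $C2^{-k}$ and is $C2^{-k}$-Lipschitz on $U\times\mathbb R$. It vanishes unless $|u|_\infty<2$ and $|t|<\frac15$.

*Choosing the segment.* Choose $y$ uniformly in $[-\frac1{10n},\frac1{10n}]^{n-1}$. On the line $x'=y$, the function $G_j$ has its kink at $p_j=t_j-u_j\cdot y$. For each pair $i,j$, the inequality
$$|p_i-p_j|\ge\frac{|u_i-u_j|_\infty}{10nN^2}$$
fails with probability at most $N^{-2}$. To see this, condition on all coordinates of $y$ except one in which $|u_i-u_j|$ is largest. Fix a $y$ for which all these inequalities hold.

Write $W_j=W(u_j,t_j)$. Since $|t_i-t_j|\le|p_i-p_j|+|u_i-u_j|_\infty$, we obtain
$$|W_i-W_j|\le CN^22^{-k}|p_i-p_j| .$$
Moreover, $W_j=0$ unless $|p_j|\le\frac25$.

*Interpolating.* Let $P$ be the piecewise linear function with nodes at the $p_j$ and at $\pm\frac12$ that satisfies $P(p_j)=W_j$ and vanishes outside $(-\frac12,\frac12)$. Its slopes are $O(N^22^{-k})$. The measure $\frac12P''$ therefore has total variation $O(N^32^{-k})$. It annihilates affine functions, and
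$$\tfrac12\int|t-p|\,dP'(t)=P(p).$$
Placing it on the segment $\{y\}\times[-\frac12,\frac12]$ gives the required measure. ∎

### Proof of Corollary 3.1.2

The sets $S(u,v)$ are found by reachability in the graph of pairs (node, sign). This decides (U) and identifies the direct inputs. An uncovered $\sigma$ is then a certificate for class II.

For hardness, take an instance of not-all-equal 3-satisfiability with three distinct variables per clause, which is NP-complete [18]. Give each input $i$ a relay type fed only by $i$. Give each clause a type fed directly by its three variables, with the signs of its literals, and by the relays of all other variables. Connect every type to $o$ with both signs.

Condition (U) holds, and the integrating types are exactly the clause types. A clause type covers $\sigma$ exactly when its three literals agree under $\sigma$. So the rule is in class II exactly when the instance is satisfiable. ∎

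### Proof of Corollary 3.1.3

Both types are integrating, and their output signs are opposite, so (U) holds. They cover only $\pm\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. The rule is therefore in class II.

Every hidden unit is non-decreasing in $x$. Hence
$$\sup_{\Omega'}|\Delta y_\nu|\le2^{n-1}\big(y_\nu(\mathbf 1)-y_\nu(-\mathbf 1)\big),$$
where $\Delta$ is taken in the reflected coordinates of Section 4.2. By (2), the increments of $F_E$ and $F_I$ from $-\mathbf 1$ to $\mathbf 1$ sum to at least $2^{k+1}\varepsilon$. They differ by $|F(\mathbf 1)-F(-\mathbf 1)|\le2\varepsilon$, so each is at least $e^{c/\varepsilon}$.

Adding an edge preserves (U). The type receiving the new edge has no direct inputs, so it covers every sign vector. ∎
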